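\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\myqed}{\hfill $\blacksquare$}

\begin{document}

\title{A Short Proof That Information-Distributive Networks Are Routing-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study independent unicast sessions on a directed acyclic graph with unit-capacity edges. Meng and Markopoulou proved that routing achieves the network coding capacity region if the network is \emph{information-distributive}, that is, if it has cut-sets that are cumulative and distributive, together with path-sets that are extendable. We give a short, self-contained proof that uses no information inequalities. By a counting argument, cumulative cut-sets force every achievable rate vector to satisfy Hall's condition. By an exchange argument, extendable path-sets can route every rate vector that satisfies this condition. Distributivity is never used, so the theorem holds for a strictly larger class of networks. The proof also gives the capacity region of these networks explicitly.
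\end{abstract}

\section{Introduction}

This paper concerns multiple unicast sessions on directed acyclic graphs. Network coding \cite{acly} can outperform routing in this setting, and a network on which it cannot is called \emph{routing-optimal}. Meng and Markopoulou \cite[Theorem 1]{mm} proved that a network is routing-optimal if one can choose a cut-set and a path-set for each session with three features: the cut-sets are \emph{cumulative} and \emph{distributive}, and the path-sets are \emph{extendable}. We ask two questions: 1) Is there an elementary reason for this theorem? 2) Does it need all three features?

The proof in \cite{mm}, which is the only one we know of, converts a code into a routing scheme. It orders the edges of each cut-set, and loads each path with a conditional mutual information. Its main work is an induction, through a chain of information inequalities, showing that these loads fit on the edges; this is where distributivity enters. Fano's inequality and a convergent subsequence of routing schemes complete the argument. Nair \cite{nair} proved a different sufficient condition for routing-optimality, also by constructing flows from entropies.

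Our idea is to discard the code and keep only its rates. Regard the cut edges as unit resources, each of which can be shared among the sessions whose cut-sets contain it. By Hall's theorem, the only obstacle to sharing them out is a group of sessions whose total rate exceeds the number of their cut edges. Cumulativity rules out such a group, because the symbols on those edges must distinguish the messages of the group.

The contributions are as follows:
\begin{itemize}
\item We prove the theorem of \cite{mm} from two short lemmas. They use no entropy, no ordering of the cut edges, and no limit of routing schemes.
\item We show that cumulative cut-sets with extendable path-sets suffice, and we determine the capacity region under these two assumptions.
\item We give a network that meets these two assumptions but is not information-distributive. We also show that neither assumption can simply be omitted.
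\end{itemize}

Both lemmas are instances of known principles. Lemma~\ref{lemCount} is a case of the generalized network sharing bound \cite[Theorem 2]{gns}, which refines a bound of Yan, Yang and Zhang \cite{yyz}; similar reasoning gives the acyclic-subgraph bound for index coding \cite{index}. The core of Lemma~\ref{lemRoute} is the fractional form of Hall's theorem \cite{hall}, a case of Gale's supply--demand theorem \cite{gale}. Balancing an allocation by minimizing a sum of squares is also a known device \cite{fujishige,dpsv}. What is new here is the observation that the two principles yield the same inequalities on these networks, which makes the main step of \cite{mm} unnecessary. We prove both lemmas from scratch, so no argument depends on a cited result.

\section{Preliminaries}

We use the model of \cite{mm}.

\subsection{Network Model}

A network is a finite directed acyclic multigraph $G=(V,E)$ with unit-capacity edges and $K$ sessions. Session $i\in[K]=\{1,\dots,K\}$ has a source $s_i$ with no incoming edges and a sink $d_i$ with no outgoing edges. A \emph{cut-set} for session $i$ is a set of edges that meets every directed path from $s_i$ to $d_i$.

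\subsection{Routing Scheme}

A routing scheme assigns traffic $f_i(P)\ge0$ to each path $P$ from $s_i$ to $d_i$, so that the total traffic through every edge is at most one. It achieves $\B{R}=(R_1,\dots,R_K)\in\mathbb{R}_{\ge0}^K$ if $\sum_P f_i(P)\ge R_i$ for all $i$. The rate vectors achieved by routing schemes form the region $\C{R}_r$.

\subsection{Network Coding Scheme}

In a network code, the messages $Y_1,\dots,Y_K$ are independent and uniform on finite sets $\C{Y}_1,\dots,\C{Y}_K$. Edge $e$ carries a symbol $U_e\in\{1,\dots,\eta_e\}$. This symbol is a function of $Y_i$ if $e$ leaves $s_i$, and otherwise a function of the symbols entering the tail of $e$. Sink $d_i$ estimates $Y_i$ from its incoming symbols, with error probability $\delta_i$.

A vector $\B{R}\in\mathbb{R}_{\ge0}^K$ belongs to the capacity region $\C{R}_{nc}$ if, for every $\epsilon>0$ and every sufficiently large $n$, some code satisfies
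\begin{equation}
\label{eqCode}
|\C{Y}_i|\ge 2^{n(R_i-\epsilon)},\qquad \eta_e\le 2^{n(1+\epsilon)},\qquad \delta_i\le\epsilon
\end{equation}
for all $i$ and $e$.

\subsection{Routing-Optimal Networks}

Forwarding $\lfloor nf_i(P)\rfloor$ bits of $Y_i$ along each path $P$ turns a routing scheme into a code, so $\C{R}_r\subseteq\C{R}_{nc}$. The network is \emph{routing-optimal} if equality holds.

\section{A Larger Class of Routing-Optimal Networks}

We begin with a small example, and then state the two features that the proof needs, each with its consequence.

\subsection{An Illustrative Example}

\begin{example}
This network is modeled on \cite[Example 2]{mm}. Take three disjoint edges $e_k=(u_k,v_k)$. Add edges $(s_1,u_k)$ and $(v_k,d_1)$ for $k=1,2,3$, and edges $(s_2,u_k)$ and $(v_k,d_2)$ for $k=2,3$.

The symbols on $e_2,e_3$ determine the input of $d_2$, and those on $e_1,e_2,e_3$ determine the inputs of both sinks. Hence achievable rates satisfy $R_2\le2$ and $R_1+R_2\le3$. Nothing more about the code is needed. Route $R_2/2$ units of session 2 through each of $e_2,e_3$. This leaves capacity $3-R_2\ge R_1$ for session 1. \myqed
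\end{example}

\subsection{Cumulative Cut-Sets and Extendable Path-Sets}

A \emph{cut-set sequence} $\C{W}=(C_i)_{i=1}^K$ consists of a minimum cut-set $C_i$ for each session. For $S\subseteq[K]$, write $C_S=\bigcup_{i\in S}C_i$. Let $\C{R}_{\C{W}}$ be the set of $\B{R}\in\mathbb{R}_{\ge0}^K$ that satisfy \emph{Hall's condition}:
\begin{equation}
\label{eqHall}
\sum_{i\in S}R_i\le |C_S|\qquad\forall S\subseteq[K].
\end{equation}

\begin{definition}[{\cite[Definition 4]{mm}}]
$\C{W}$ is \emph{cumulative} if $C_i$ meets every path from $s_j$ to $d_i$ whenever $j\ge i$.
\end{definition}

The case $j=i$ only repeats that $C_i$ is a cut-set. This feature bounds what coding can achieve.

\begin{lemma}
\label{lemCount}
If $\C{W}$ is cumulative, then $\C{R}_{nc}\subseteq\C{R}_{\C{W}}$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

A \emph{path-set sequence} for $\C{W}$ consists, for each $i$, of edge-disjoint paths $P_{i,e}$ ($e\in C_i$) from $s_i$ to $d_i$, with $P_{i,e}\cap C_i=\{e\}$.\footnote{In \cite{mm}, path-sets are introduced by analogy with the Menger paths of a single session. The proof there uses this convention: it identifies a sum over a path-set with a sum over the cut-set, and it gives each used edge a single representative cut edge. We make the convention explicit. Example~\ref{exButterfly} shows that the theorem would be false for arbitrary sets of paths.}

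\begin{definition}[{\cite[Definition 6]{mm}}]
A path-set sequence is \emph{extendable} if $P_{i,e}$ and $P_{j,e'}$ share an edge only when $e=e'$.
\end{definition}

The case $j=i$ only repeats edge-disjointness. This feature lets routing attain the bound.

\begin{lemma}
\label{lemRoute}
If $\C{W}$ has an extendable path-set sequence, then $\C{R}_{\C{W}}\subseteq\C{R}_r$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

A network is \emph{information-distributive} \cite[Definition 7]{mm} if it has a cumulative cut-set sequence that admits an extendable path-set sequence and is, in addition, distributive. The last condition plays no part in our proof, so we defer its definition to Section~\ref{secExamples}.

\begin{theorem}
\label{thMain}
If a network has a cumulative cut-set sequence $\C{W}$ with an extendable path-set sequence, then
\[
\C{R}_{nc}=\C{R}_r=\C{R}_{\C{W}}.
\]
In particular, every information-distributive network is routing-optimal.
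\end{theorem}
\begin{proof}
By Lemmas \ref{lemCount} and \ref{lemRoute}, we have $\C{R}_{nc}\subseteq\C{R}_{\C{W}}\subseteq\C{R}_r\subseteq\C{R}_{nc}$.
\end{proof}

Our routing scheme uses the same paths as that of \cite{mm}. Its traffic, however, is determined from $\B{R}$ and $\C{W}$ alone, rather than from the mutual informations of a code.

\section{More Examples}
\label{secExamples}

The examples in this section delimit Theorem~\ref{thMain}; its proof does not use them.

\subsection{The Class Is Strictly Larger}

We first recall distributivity \cite[Definition 5]{mm}. Let $\alpha(e)$ be the largest $i$ such that $s_i$ can reach the tail of $e$, and let $I(e)=\{i:e\in C_i\}$. Given an ordering of $C_i$, let $T_i(e)$ be the set of edges that precede $e$. Then $\C{W}$ is \emph{distributive} if its cut-sets can be ordered so that, for every $e$ and all consecutive elements $a<b$ of $I(e)$,
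\begin{align}
\alpha(e')&\le\max I(e) && \forall e'\in T_b(e)\setminus T_a(e),\notag\\
\alpha(e')&<b && \forall e'\in T_a(e)\setminus T_b(e).\label{eqDistr}
\end{align}

\begin{example}
Take four sessions and four disjoint edges $e_k=(u_k,v_k)$. For all $i\ne k$, add two parallel edges from $s_i$ to $u_k$ and two from $v_k$ to $d_i$. Because of the doubled edges, the only minimum cut-set for session $i$ is $C_i=\{e_k:k\ne i\}$.

Every path from a source to $d_i$ meets $C_i$, so $\C{W}$ is cumulative. Let $P_{i,e_k}$ be a path through $s_i,u_k,v_k,d_i$. Paths with different $k$ share no edge, so this sequence is extendable. By Theorem~\ref{thMain}, the network is routing-optimal, and its capacity region is given by $0\le R_i\le3$ and $\sum_iR_i\le4$.

However, $\C{W}$ is not distributive. Note that $e_2,e_3\in C_1$ and $\alpha(e_2)=\alpha(e_3)=4$.
\begin{itemize}
\item If $e_2$ precedes $e_3$ in $C_1$, take $e=e_3$ and $(a,b)=(1,2)$. Since $e_2\notin C_2$, (\ref{eqDistr}) requires $\alpha(e_2)<2$.
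\item If $e_3$ precedes $e_2$ in $C_1$, take $e=e_2$ and $(a,b)=(1,3)$. Since $e_3\notin C_3$, (\ref{eqDistr}) requires $\alpha(e_3)<3$.
\end{itemize}
Both requirements fail. By symmetry, renumbering the sessions does not help, so the network is not information-distributive. \myqed
\end{example}

\subsection{The Other Two Features Cannot Be Omitted}

\begin{example}
\label{exButterfly}
Consider the butterfly network with edges $(u,v)$, $(s_1,w_2)$, $(s_2,w_1)$, and $(s_i,u)$, $(v,w_i)$, $(w_i,d_i)$ for $i=1,2$. Sending $Y_1\oplus Y_2$ through $(u,v)$ achieves $(1,1)$, with $w_i$ recovering $Y_i$ and forwarding it. Routing requires $R_1+R_2\le1$, since both sessions must use $(u,v)$. The network is therefore not routing-optimal.

Yet the choice $C_1=C_2=\{(u,v)\}$ has an extendable path-set sequence, and the choice $C_i=\{(w_i,d_i)\}$ is cumulative. Both choices are trivially distributive. If arbitrary path-sets were allowed, the second choice with empty path-sets would have all three features. \myqed
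\end{example}

\section{Conclusion}

Cumulative cut-sets make Hall's condition necessary for coding, and extendable path-sets make it sufficient for routing. Together, these two facts prove the theorem of Meng and Markopoulou, remove its distributivity hypothesis, and identify the capacity region of the networks it covers.

\appendix[Proofs of the Two Lemmas]

\begin{proof}[Proof of Lemma \ref{lemCount}]
Fix $\B{R}\in\C{R}_{nc}$, $S\subseteq[K]$, and a code satisfying (\ref{eqCode}) with $\epsilon\le1/(2K)$. Call a message tuple $y=(y_1,\dots,y_K)$ \emph{good} if every sink decodes it correctly. By the union bound, at least half of all tuples are good. We claim that a good tuple is determined by its messages outside $S$ and its symbols on $C_S$.

Suppose that two distinct good tuples $y,y'$ agree on these data. Let $i$ be the first index with $y_i\ne y'_i$; then $i\in S$. Mark the edges that carry different symbols under $y$ and $y'$. No edge of $C_i\subseteq C_S$ is marked. Since $d_i$ decodes both tuples correctly, some edge entering $d_i$ is marked. The tail of a marked edge either has a marked incoming edge or is a source $s_j$ with $y_j\ne y'_j$. As $G$ is acyclic, tracing backwards gives a marked path from such a source $s_j$ to $d_i$. This path avoids $C_i$, and $j\ge i$ by the choice of $i$. This contradicts cumulativity, and proves the claim.

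Counting the good tuples now gives
\[
\frac12\prod_{i\in[K]}|\C{Y}_i|\le\prod_{j\notin S}|\C{Y}_j|\prod_{e\in C_S}\eta_e .
\]
Cancel the factors with $j\notin S$ and take logarithms. By (\ref{eqCode}),
\[
\sum_{i\in S}(R_i-\epsilon)\le(1+\epsilon)|C_S|+\frac1n .
\]
Letting $n\to\infty$ and then $\epsilon\to0$ yields (\ref{eqHall}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRoute}]
Fix $\B{R}\in\C{R}_{\C{W}}$. Divide each cut edge $e\in C_{[K]}$ into shares $x_{i,e}\ge0$ that sum to one, with one share for each session $i$ such that $e\in C_i$. Route $x_{i,e}$ along $P_{i,e}$. By extendability, all paths through a given edge of $G$ have the same second index $e$, so their total traffic is at most one. Every division is therefore a routing scheme. It gives session $i$ the rate $r_i=\sum_{e\in C_i}x_{i,e}$, and leaves the deficit $\Delta_i=\max\{R_i-r_i,0\}$.

The divisions form a nonempty compact set. Choose one that minimizes $\sum_i\Delta_i^2$, and let $S=\{i:\Delta_i>0\}$. Suppose that a session $j\notin S$ has a positive share of an edge $e\in C_i$ with $i\in S$. Transfer an amount $t$ from $x_{j,e}$ to $x_{i,e}$, where $0<t<\min\{x_{j,e},\Delta_i\}$. The deficit of $i$ falls by $t$, and that of $j$ goes from zero to at most $t$. Since $(\Delta_i-t)^2+t^2<\Delta_i^2$, this contradicts minimality.

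Hence the sessions in $S$ own all of $C_S$, and (\ref{eqHall}) gives
\[
\sum_{i\in S}r_i=|C_S|\ge\sum_{i\in S}R_i .
\]
But $r_i<R_i$ for every $i\in S$. So $S$ is empty, and the scheme achieves $\B{R}$.
\end{proof}

\end{document}
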